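# A Short Proof of a Maximality Theorem for the Sum of Two Maximal Monotone Operators in Reflexive Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ and $A$ be maximal monotone operators with intersecting domains in a real reflexive Banach space $X$. Suppose that, for some $x_0\in X$, the pairings $\langle Tx,x-y\rangle$, for each $y$ near $x_0$, and $\langle Ax,x-x_0\rangle$ are bounded below when $x$ ranges over bounded sets. Asfaw proved, for locally uniformly convex $X$ and $X^*$, that $T+A$ is then maximal monotone. We give a short proof, valid in every reflexive space, from the Hahn–Banach theorem and the uniform boundedness principle. The constraint $x=y$ is replaced by the penalty $n\|x-y\|$. This yields a single inequality, and four substitutions in it finish the proof at a finite value of $n$. Rockafellar's sum theorem in reflexive spaces follows at once. We also show that, in these spaces, Asfaw's hypotheses are equivalent to Rockafellar's.

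## 1. Preliminaries

Throughout, $X$ and $E$ are real reflexive Banach spaces, and $\langle z^*,z\rangle$ is the value of a functional $z^*$ at $z$. An operator $M:E\to 2^{E^*}$ has domain $D(M)=\{z:Mz\neq\emptyset\}$ and graph $G(M)=\{(z,z^*):z^*\in Mz\}$. The open ball with center $x_0$ and radius $R$ is written $B(x_0,R)$.

**Definition 1.** A pair $(z,z^*)\in E\times E^*$ is "monotonically related" to $M$ if the quantity

$$m_M(z,z^*)=\inf_{(a,a^*)\in G(M)}\langle z^*-a^*,z-a\rangle \tag{1}$$

is nonnegative. The operator $M$ is

(i) "monotone" if every pair in $G(M)$ is monotonically related to $M$;

(ii) "maximal monotone" if, in addition, no other pair is.

Since $m_M\le 0$ on $G(M)$, the definition can be restated as follows:

$$M\text{ is maximal monotone}\iff m_M\le 0\text{ everywhere, with equality exactly on }G(M). \tag{2}$$

Besides the uniform boundedness principle, we need the sandwich form of the Hahn–Banach theorem (cf. Rockafellar [1]). It is obtained by separating the epigraph of $f$ from the open convex set $\{(z,t):t<g(z)\}$.

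**Lemma 2.** *Let $Z$ be a real normed space, $f:Z\to(-\infty,\infty]$ proper and convex, and $g:Z\to\mathbb R$ concave and continuous. If $f\ge g$, then $f\ge\ell\ge g$ for some continuous affine function $\ell$.*

We also use two textbook facts about a real-valued convex function on a normed space. It is continuous if it is bounded above on a ball, and it then has a subgradient at every point.

Our purpose is to give a simple proof of the main theorem of Asfaw [2, Theorem 5], which is Theorem 4 below. That theorem contains the result of Rockafellar [3] that $T+A$ is maximal monotone when $\operatorname{int}D(T)\cap D(A)\ne\emptyset$. The proof in [2] starts from the maximality of $T+A_\varepsilon$, where $A_\varepsilon$ is the Yosida approximant; this is already a case of the sum theorem. It then passes to weak limits by means of a lemma of Brézis, Crandall, and Pazy [4] and the $(S_+)$ property of the duality mapping.

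The shortest earlier proofs of Rockafellar's theorem known to us use the convex function introduced by Fitzpatrick [5]. They follow three routes.

(I) Simons and Zălinescu [6] compute the conjugate of a partial inf-convolution of two Fitzpatrick functions by a bivariate Attouch–Brézis theorem. They then apply a maximality criterion, which needs a second duality argument. See also Zălinescu [7] and Simons [8].

(II) Borwein [9, 10] proves a surjectivity theorem by convex duality under a core condition on the domains. He applies it to $T\times A$ and the indicator function of the diagonal of $X\times X$.

(III) Voisei [11] reduces the problem to a bounded domain by means of normal cones and uses Fenchel duality twice. He quotes from earlier work both the representability of the sum and a maximality criterion for representable operators.

Our proof is closest to (II), from which we take the product $T\times A$. We replace the indicator of the diagonal by the continuous function $n\|x-y\|$. Separation then needs no condition on the domains. The solution still lies exactly on the diagonal for large $n$, so no limit has to be taken.

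Exact penalties are classical in optimization (see Clarke [12]), and Fitzpatrick and Phelps [13] approximated monotone operators by a scheme modeled on inf-convolution with $n\|\cdot\|$. The principle that bounded approximate multipliers give maximality goes back to [4], and we apply uniform boundedness as in [2]. Our contribution is the deduction of the theorem from the single inequality (10) below, which we have not found in the literature.

The next lemma concerns one operator only. It is a case of a surjectivity theorem of Martínez-Legaz [14]. We prove it in full, by the method of Simons and Zălinescu [15].

**Lemma 3.** *Let $M:E\to2^{E^*}$ be maximal monotone, and let $p:E\to\mathbb R$ be convex and continuous with $p\ge\|\cdot\|^2$. Then there is $(w,w^*)\in G(M)$ such that*

$$p(w)+\langle w^*,w-z\rangle\le p(z)\quad\text{for all }z\in E. \tag{3}$$

*Proof.* By (1), the Fitzpatrick function $F(z,z^*)=\langle z^*,z\rangle-m_M(z,z^*)$ is a supremum of affine functions, so it is convex. By (2), $F(z,z^*)\ge\langle z^*,z\rangle$, with equality on the nonempty set $G(M)$. The function

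$$q(z^*)=\inf_{z\in E}\bigl(p(z)+\langle z^*,z\rangle\bigr) \tag{4}$$

is concave and satisfies $-\|z^*\|^2/4\le q(z^*)\le p(0)$, so it is continuous. Moreover, $\langle z^*,z\rangle\ge q(z^*)-p(z)$. Lemma 2 on $E\times E^*$ and reflexivity therefore give $w\in E$, $w^*\in E^*$, and $c\in\mathbb R$ with

$$F(z,z^*)\ \ge\ \langle w^*,z\rangle+\langle z^*,w\rangle+c\ \ge\ q(z^*)-p(z)\quad\text{for all }(z,z^*). \tag{5}$$

On $G(M)$, the left inequality reads $\langle z^*-w^*,z-w\rangle\ge c+\langle w^*,w\rangle$. In the right inequality, let $-z^*$ be a subgradient of $p$ at $w$, so that $q(z^*)=p(w)+\langle z^*,w\rangle$. Together these give

$$m_M(w,w^*)\ \ge\ c+\langle w^*,w\rangle\ \ge\ p(w)+\langle w^*,w-z\rangle-p(z)\quad\text{for all }z\in E. \tag{6}$$

The choice $z=w$ shows that $m_M(w,w^*)\ge0$. By (2), $(w,w^*)\in G(M)$ and $m_M(w,w^*)=0$. Now (6) gives (3). □

## 2. Main Results

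The following is [2, Theorem 5], without the assumption of local uniform convexity.

**Theorem 4.** *Let $X$ be a real reflexive Banach space, and let $T,A:X\to2^{X^*}$ be maximal monotone with $D(T)\cap D(A)\neq\emptyset$. Suppose that $x_0\in X$ and $R>0$ have the following properties.*

(i) *For each bounded set $B\subseteq D(T)$ and each $y\in B(x_0,R)$, there is a real number $N(B,y)$ with*

$$\langle u^*,x-y\rangle\ge N(B,y)\quad\text{for all }x\in B,\ u^*\in Tx. \tag{7}$$

(ii) *For each bounded set $D\subseteq D(A)$, there is a real number $N'(D)$ with*

$$\langle v^*,x-x_0\rangle\ge N'(D)\quad\text{for all }x\in D,\ v^*\in Ax. \tag{8}$$

*Then $T+A$ is maximal monotone.*

*Proof.* The sum is monotone. Let $(\bar x,\bar x^*)$ be monotonically related to it. The hypotheses are preserved when $T$, $A$, $x_0$ are replaced by $T(\cdot+\bar x)-\bar x^*$, $A(\cdot+\bar x)$, $x_0-\bar x$. We may thus assume that $(\bar x,\bar x^*)=(0,0)$, so that

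$$\langle u^*+v^*,x\rangle\ge0\quad\text{whenever }u^*\in Tx,\ v^*\in Ax. \tag{9}$$

We must show that $0\in T(0)+A(0)$.

Give $E=X\times X$ the norm $(\|x\|^2+\|y\|^2)^{1/2}$. The operator $M(x,y)=Tx\times Ay$ is maximal monotone by (2), because $m_M((x,y),(u^*,v^*))=m_T(x,u^*)+m_A(y,v^*)$. For $n=1,2,\dots$, apply Lemma 3 with

$$p(x,y)=\|x\|^2+\|y\|^2+n\|x-y\|,$$

and put $z=(a,a)$ in (3). We obtain $(x_n,u_n^*)\in G(T)$ and $(y_n,v_n^*)\in G(A)$ such that, for all $a\in X$,

$$\|x_n\|^2+\|y_n\|^2+n\|x_n-y_n\|+\langle u_n^*,x_n-a\rangle+\langle v_n^*,y_n-a\rangle\le2\|a\|^2. \tag{10}$$

*Step 1: take $a\in D(T)\cap D(A)$.* Fix $u^*\in Ta$ and $v^*\in Aa$. By (10) and monotonicity,

$$\|x_n\|^2+\|y_n\|^2\le2\|a\|^2+\|u^*\|\,\|x_n-a\|+\|v^*\|\,\|y_n-a\|. \tag{11}$$

Hence the sets $B=\{x_n:n\ge1\}$ and $D=\{y_n:n\ge1\}$ lie in some ball $B(0,r)$.

*Step 2: take $a=x_0$.* For $\|h\|<R$, inequalities (10), (8), and (7) give

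$$\begin{aligned}\langle u_n^*,h\rangle&=\langle u_n^*,x_n-x_0\rangle-\langle u_n^*,x_n-(x_0+h)\rangle\\&\le2\|x_0\|^2-N'(D)-N(B,x_0+h).\end{aligned} \tag{12}$$

The same applies to $-h$. By the uniform boundedness principle, $K=\sup_n\|u_n^*\|$ is finite.

*Step 3: take $a=y_n$.* Then (10) gives

$$n\|x_n-y_n\|\le\|y_n\|^2-\|x_n\|^2-\langle u_n^*,x_n-y_n\rangle\le(2r+K)\|x_n-y_n\|. \tag{13}$$

Fix $n>2r+K$. For this $n$ we have $x_n=y_n$.

*Step 4: take $a=0$.* Now (10) reads $2\|x_n\|^2+\langle u_n^*+v_n^*,x_n\rangle\le0$, so $x_n=y_n=0$ by (9).

Thus (10) reduces to $-\langle u_n^*+v_n^*,a\rangle\le2\|a\|^2$ for all $a\in X$. By scaling, a linear functional with this property is zero. Therefore $0=u_n^*+v_n^*\in T(0)+A(0)$. □

Lemma 3 and these four steps are the entire proof. The lemma takes about as much work as the convex-analytic proof in [15] that $M+J$ is surjective, where $J$ is the duality mapping. Each of the routes (I)–(III) contains a separation step of that kind. What they need in addition, namely duality under an Attouch–Brézis or core condition, or the representability of the sum, is replaced here by (11)–(13). They would also need a further argument, such as Proposition 7 below, to reach hypotheses (i) and (ii), which Step 2 uses directly.

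In [2], maximality of a monotone operator $M$ is also expressed by the surjectivity of $M+\lambda J$ for all $\lambda>0$. The two definitions agree in the setting of that paper. If $M$ is maximal in the sense of Definition 1, then Lemma 3 for $(2/\lambda)(M-f^*)$ and $p=\|\cdot\|^2$ gives $f^*\in Mw+\lambda Jw$, since $\partial p=2J$. Conversely, suppose that $M+J$ is surjective and $(z,z^*)$ is monotonically related to $M$. Write $z^*+Jz=w^*+Jw$ with $w^*\in Mw$. Then $\langle Jz-Jw,z-w\rangle\le0$. In that setting $J$ is single valued and strictly monotone, so $(z,z^*)=(w,w^*)$.

To state some consequences, let $C(M)$ be the set of points $y$ such that, for every $\rho>0$, the numbers $\langle u^*,x-y\rangle$ with $u^*\in Mx$ and $\|x\|\le\rho$ are bounded below. Conditions (i) and (ii) say that $B(x_0,R)\subseteq C(T)$ and $x_0\in C(A)$. If $M$ is monotone and $y^*\in My$, then $\langle u^*,x-y\rangle\ge-\|y^*\|\,\|x-y\|$. Hence

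$$D(M)\subseteq C(M). \tag{14}$$

**Corollary 5** (Rockafellar [3]). *If $T$ and $A$ are maximal monotone on a real reflexive Banach space and $\operatorname{int}D(T)\cap D(A)\ne\emptyset$, then $T+A$ is maximal monotone.*

*Proof.* By (14), Theorem 4 applies with any $x_0\in\operatorname{int}D(T)\cap D(A)$. □

Conditions (i) and (ii) were used only in Step 2. Changing that step gives two further criteria.

**Theorem 6.** *Let $T$ and $A$ be maximal monotone on a real reflexive Banach space $X$, with $D(T)\cap D(A)\ne\emptyset$. Then $T+A$ is maximal monotone under either of the following conditions.*

(a) *Some closed linear subspace $Y$ satisfies $D(T)-D(A)\subseteq Y\subseteq\bigcup_{\lambda>0}\lambda\,(C(T)-C(A))$.*

(b) *There is $x_0\in C(A)$ such that, for every $\rho>0$, the functionals $u^*\in Tx$ with $\|x\|\le\rho$ and $\langle u^*,x-x_0\rangle\le\rho$ form a bounded set.*

*Proof.* Both conditions survive the translation made in the proof of Theorem 4. Inequality (10) and Step 1 are unchanged.

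Under (a), let $c\in C(T)$ and $d\in C(A)$. Taking $a=d$ in (10) gives

$$\langle u_n^*,c-d\rangle\le2\|d\|^2-\langle v_n^*,y_n-d\rangle-\langle u_n^*,x_n-c\rangle, \tag{15}$$

and the right side is bounded above in $n$. The restrictions $u_n^*|_Y$ are therefore pointwise bounded, so $K=\sup_n\|u_n^*|_Y\|$ is finite. This suffices for (13), because $x_n-y_n\in Y$.

Under (b), taking $a=x_0$ in (10) shows that $\langle u_n^*,x_n-x_0\rangle$ is bounded above. Hence $K=\sup_n\|u_n^*\|$ is finite.

In both cases Steps 3 and 4 finish the proof. □

By (14), case (a) contains the criterion of Attouch, Riahi, and Théra [16], that $\bigcup_{\lambda>0}\lambda(D(T)-D(A))$ be a closed subspace. Its formulation is modeled on [6, Theorem 5.5]. Case (b) with $x_0=0$ is the criterion of Browder–Hess type [17] in [2, Theorem 10], stated with the form of quasiboundedness and the common point of the domains that the proof there uses.

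Finally, the same penalty shows that the hypotheses of Theorem 4, although they look weaker than those of Corollary 5, cover the same pairs of operators. Analogous facts for the projected domain of the Fitzpatrick function appear in [6]. This result was not used above.

**Proposition 7.** *If $M$ is maximal monotone on a real reflexive Banach space, then $C(M)\subseteq\overline{D(M)}$ and $\operatorname{int}C(M)=\operatorname{int}D(M)$. Consequently, maximal monotone operators $T$ and $A$ on such a space satisfy* (i) *and* (ii) *for some $x_0$ and $R$ if and only if $\operatorname{int}D(T)\cap D(A)\ne\emptyset$.*

*Proof.* Take a point of $C(M)$ and translate it to $0$. Lemma 3 with $p=n(\|\cdot\|+\|\cdot\|^2)$ gives $(w_n,w_n^*)\in G(M)$ with

$$n(\|w_n\|+\|w_n\|^2)+\langle w_n^*,w_n-z\rangle\le n(\|z\|+\|z\|^2)\quad\text{for all }z. \tag{16}$$

For a fixed $(z,z^*)\in G(M)$, monotonicity yields $\|w_n\|^2\le\|z\|+\|z\|^2+\|z^*\|\,\|w_n-z\|$. Thus $\{w_n\}$ is bounded. For $z=0$ we get

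$$n\|w_n\|\le-\langle w_n^*,w_n\rangle. \tag{17}$$

The right side is bounded above because $0\in C(M)$. Hence $w_n\to0$ and $0\in\overline{D(M)}$.

Suppose now that $0\in\operatorname{int}C(M)$. By (17), $\langle w_n^*,h\rangle\le-\langle w_n^*,w_n-h\rangle$, which is bounded above in $n$ for every small $h$. So $K=\sup_n\|w_n^*\|$ is finite, and (17) forces $w_n=0$ for $n>K$. Thus $\operatorname{int}C(M)\subseteq D(M)$. Together with (14), this shows that the two interiors coincide.

If (i) and (ii) hold, then $x_0\in\operatorname{int}D(T)\cap\overline{D(A)}$, so the open set $\operatorname{int}D(T)$ meets $D(A)$. The converse follows from (14). □

Reflexivity entered the proof of Theorem 4 only in (5), to place $w$ in $E$ rather than $E^{**}$. For counterexamples to the sum theorem in nonreflexive spaces, see the recent preprints of Yang [18] and Boţ [19].
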